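\documentclass[journal,onecolumn,12pt]{IEEEtran}

\usepackage{amssymb,amsmath,amsfonts}
\usepackage{cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Remark}{Remark}
\allowdisplaybreaks

\title{A Short Proof of the Asymptotic Capacity of Privacy-preserving Epidemiological Data Collection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the data collection problem of Cheng, Liu and Kang, $K$ users store independent uniform messages on $N$ servers, and a data collector downloads one linear combination of them. Any $E$ servers must learn nothing about the messages, each single server must learn nothing about the coefficients, and the collector must learn only the combination. As $K\to\infty$, the capacity is known to tend to $(N-E-1)/N$ if $E<N-1$, and to $0$ otherwise. We give a shorter proof of this theorem, valid over every finite field. The converse is one entropy bound, applied to $K$ retrievals in which one server always receives the same query. The scheme splits the coefficient vector into $N$ additive pieces and is decoded by one polynomial interpolation. The proof uses no recursion over the messages, no Han's inequality and no cross subspace alignment.
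\end{abstract}

\begin{IEEEkeywords}
epidemiological data collection, private information retrieval, secret sharing, asymptotic capacity
\end{IEEEkeywords}

\section{Introduction}
Epidemic models are fitted to data gathered from many individuals, although the analyst usually needs only a few statistics of those data. The individuals have reason to hide their records from both the analyst and the storage provider, and the analyst may wish to hide which statistic is being studied. It is natural to ask how much communication these requirements cost.

Cheng, Liu and Kang \cite{CLK} posed this question for a linear statistic of $K$ messages stored on $N$ servers, of which $E$ may pool their storage. They showed that for $E<N-1$ the best download rate tends to $(N-E-1)/N$ as $K$ grows, and that otherwise it tends to zero. Their proof is close to the treatment of $X$-secure $T$-private information retrieval by Jia, Sun and Jafar \cite{JSJ}, whose Corollary 3 gives the same limit when a single message is requested. In both papers the converse takes four lemmas. It uses Han's inequality and a recursion in the style of \cite{SJ}, which removes the messages one at a time and produces a geometric series. Both schemes use cross subspace alignment (CSA): each message symbol has its own polynomial sharings of the data and of the query, the sharings are multiplied, the cross terms are aligned, and a Cauchy--Vandermonde matrix is inverted. Makkonen, Karpuk and Hollanti \cite{MKH} streamlined CSA by means of polynomial division, and noted that it computes linear functions as well. Their construction still rests on products of two polynomial sharings.

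This paper shortens both halves of the proof. For the converse, we retrieve all $K$ messages in such a way that one server has to answer only once, and we count what has been downloaded. The idea of fixing one server's query comes from the single-server bound of Chor et al.\ \cite{CGKS}. The closest earlier argument is the counting proof of Blackburn, Etzion and Paterson \cite[Theorem 2.2]{BEP}, which treats deterministic storage, zero error and worst-case download. Lemma \ref{cut} below is an entropy counterpart of their theorem. A coupling of the queries lets it cover secure randomized storage and decoding errors. The limiting form of the inequality, and its averaging over the servers, appear for zero-error retrieval in \cite[Theorem 2]{JJ}.

For achievability, the data are protected by ramp secret sharing \cite{BM} and the query by replicated additive sharing \cite{ISN}. Each piece of the query is paired with a polynomial that vanishes at the one server lacking that piece. This device is adapted from the share conversion of Cramer, Damg{\aa}rd and Ishai \cite{CDI}, and Fosli et al.\ \cite{FIKW} have used replicated sharing to reach the optimal download rate of linear homomorphic secret sharing. The answers are masked with a random polynomial, as in \cite{ANVU}. In the resulting scheme polynomials are only added and scaled, and both decoding and privacy against the collector can be read off one identity. None of the cited results is used in the proofs, which need only basic properties of entropy, Fano's inequality and interpolation.

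\section{System Model}
We work in the model of \cite{CLK}. Fix a finite field $GF_q$ and integers $N\geq 1$, $E\geq 0$ and $K\geq 2$. Random variables are discrete, and entropies are taken to base $q$. User $k\in[1:K]$ holds a message $W_k$. The messages are independent and uniform on $GF_q^L$, and we write $W=W_{[1:K]}$.

In \emph{the upload phase}, User $k$ sends Server $n$ a function $D_{k,n}$ of $W_k$ and of private randomness $Z_k$. Server $n$ stores $D_n=D_{[1:K],n}$. For a set $\mathcal{E}$ of servers, let $D_{\mathcal{E}}=(D_n)_{n\in\mathcal{E}}$.

In \emph{the computation phase}, the data collector chooses $\mathbf{f}\in GF_q^K$ and seeks
\begin{align}
W^{\mathbf{f}}=\sum_{k=1}^K f_kW_k .
\end{align}
It has private randomness $Z'$, independent of $(W,Z_{[1:K]})$. The query to Server $n$, the answer of that server, and the collector's estimate are
\begin{align}
Q_n^{\mathbf{f}}=\psi_n(\mathbf{f},Z'),\qquad
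A_n^{\mathbf{f}}=a_n(Q_n^{\mathbf{f}},D_n),\qquad
\hat W^{\mathbf{f}}=\phi(A_{[1:N]}^{\mathbf{f}},\mathbf{f},Z'),
\end{align}
for fixed functions $\psi_n$, $a_n$ and $\phi$. A server is not told $\mathbf{f}$, so its answer depends on $\mathbf{f}$ only through its query. The decoder can recompute the queries from $(\mathbf{f},Z')$. The error probability is $P_e=\max_{\mathbf{f}}\Pr\{\hat W^{\mathbf{f}}\neq W^{\mathbf{f}}\}$.

A scheme must meet three privacy constraints. The first is \emph{privacy of the users against $E$ servers}:
\begin{align}
I(D_{\mathcal{E}};W)=0\quad\text{for all }\mathcal{E}\subseteq[1:N]\text{ with }|\mathcal{E}|\leq E. \label{P1}
\end{align}
The second is \emph{privacy of the users against the data collector}:
\begin{align}
I(W;A_{[1:N]}^{\mathbf{f}},Q_{[1:N]}^{\mathbf{f}},Z'\mid W^{\mathbf{f}})=0\quad\text{for all }\mathbf{f}. \label{P2}
\end{align}
The third is \emph{privacy of the data collector against non-colluding servers}: for every $n$ and all linearly independent $\mathbf{f},\mathbf{f}'$,
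\begin{align}
(A_n^{\mathbf{f}},Q_n^{\mathbf{f}},W)\sim(A_n^{\mathbf{f}'},Q_n^{\mathbf{f}'},W), \label{P3}
\end{align}
where $\sim$ denotes equality in distribution.

By (\ref{P3}), the download $h_n=H(A_n^{\mathbf{f}})$ is the same for all $\mathbf{f}\neq\mathbf{0}$ (two proportional vectors can be compared through a third). The rate of the scheme is
\begin{align}
R=\frac{L}{\sum_{n=1}^N h_n}.
\end{align}
A number $r$ is achievable if some sequence of schemes has $L\to\infty$, $P_e\to0$ and $\liminf R\geq r$. The capacity $C$ is the supremum of the achievable numbers, with $C=0$ if no such sequence exists.

\section{Main Result}
\begin{Theo}[{\cite[Theorem 1]{CLK}}]\label{main}
For every finite field $GF_q$ and all fixed $N\geq1$ and $E\geq0$, the capacity of the model above satisfies
\begin{align}
\lim_{K\to\infty}C=
\begin{cases}
\dfrac{N-E-1}{N}, & \text{if } E<N-1,\\[2mm]
0, & \text{if } E\geq N-1.
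\end{cases}
\end{align}
\end{Theo}

We prove the theorem by showing that, for every $K\geq2$,
\begin{align}
\frac{\max\{N-E-1,0\}}{N}\;\leq\; C\;\leq\;\frac{\max\{N-E-1,0\}}{N}+\frac{1}{NK}. \label{sandwich}
\end{align}
For $E<N-1$, the upper bound is proved in Section \ref{Con} and the lower bound in Section \ref{Achi}. Section \ref{Con2} deals with $E\geq N-1$.

\begin{Remark}
The limit $L\to\infty$ is part of the definition of $C$. One may also let $K$ and $L$ grow together at any relative speed, because the bound (\ref{finite}) holds for all $K$ and $L$, and the message lengths of the scheme do not depend on $K$.
\end{Remark}

\section{Proof of Theorem \ref{main}: Converse when $E<N-1$}\label{Con}
Suppose that the storage of $E$ servers is given for free. The next lemma expresses the fact that all $K$ messages can then be recovered from a single answer of one further server and $K$ answers of each remaining server.

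\begin{Lem}\label{cut}
Partition $[1:N]$ into a set $\mathcal{E}$ with $|\mathcal{E}|\leq E$, a single server $n$, and a set $\mathcal{T}$, where $\mathcal{E}$ and $\mathcal{T}$ may be empty. Every scheme satisfies
\begin{align}
\frac{h_n}{K}+\sum_{t\in\mathcal{T}}h_t\;\geq\;(1-P_e)L-1. \label{cuteq}
\end{align}
\end{Lem}

\begin{IEEEproof}
Let $\mathbf{e}_1,\dots,\mathbf{e}_K$ be the unit vectors, so that $W^{\mathbf{e}_k}=W_k$. By (\ref{P3}), the query $\psi_n(\mathbf{e}_k,Z')$ has the same distribution for every $k$. Draw $Q$ from this distribution. Then, for each $k$, draw $Z'_k$ from the conditional distribution of $Z'$ given that $\psi_n(\mathbf{e}_k,Z')$ equals the drawn value of $Q$. Make all these draws independently of $(W,Z_{[1:K]})$.

Run the computation phase $K$ times on the same storage, using $(\mathbf{e}_k,Z'_k)$ in run $k$. Each $Z'_k$ is distributed as $Z'$, so each run by itself is an ordinary execution of the scheme. Thus in run $k$ the answer of any Server $t$ has entropy $h_t$, and the decoder outputs $W_k$ with probability at least $1-P_e$.

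Server $n$ receives $Q$ in every run, so its $K$ answers coincide. Let $Y$ consist of this one answer and the $K$ answers of each server in $\mathcal{T}$. Let $V=(D_{\mathcal{E}},Z'_1,\dots,Z'_K)$. By (\ref{P1}) and the independence of the draws, $V$ is independent of $W$. Also, $V$ determines all answers of the servers in $\mathcal{E}$, so $(Y,V)$ determines the decoder's output in every run. Hence, by Fano's inequality in the last step,
\begin{align}
KL=H(W\mid V)&\leq H(Y)+\sum_{k=1}^K H(W_k\mid Y,V)\nonumber\\
&\leq h_n+K\sum_{t\in\mathcal{T}}h_t+K(1+P_eL).
\end{align}
Dividing by $K$ gives (\ref{cuteq}).
\end{IEEEproof}

Now let $E\leq N-1$. For each $n\in[1:N]$, apply the lemma with $\mathcal{E}=\{n+1,\dots,n+E\}$, indices being taken modulo $N$. Every server is the single server once and lies in $\mathcal{T}$ exactly $N-E-1$ times. Adding the $N$ inequalities and dividing by $NL$, we obtain
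\begin{align}
\left(\frac{N-E-1}{N}+\frac{1}{NK}\right)\frac{\sum_{n=1}^N h_n}{L}\;\geq\;1-P_e-\frac1L. \label{finite}
\end{align}
Letting $L\to\infty$ and $P_e\to0$ gives the upper bound in (\ref{sandwich}).

\section{Proof of Theorem \ref{main}: Achievability when $E<N-1$}\label{Achi}
Take any $m$ with $q^m\geq N$, let $\mathbb{F}=GF_{q^m}$, and fix distinct public points $\alpha_1,\dots,\alpha_N\in\mathbb{F}$. Put $L=(N-E-1)m$. Using a basis of $\mathbb{F}$ over $GF_q$, read a vector in $GF_q^L$ as the $N-E-1$ coefficients of $x^{E+1},\dots,x^{N-1}$ in a polynomial over $\mathbb{F}$ with no other terms. This identification is $GF_q$-linear, so
\begin{align}
W^{\mathbf{f}}(x)=\sum_{k=1}^K f_kW_k(x).
\end{align}
A \emph{noise polynomial} is a uniformly random polynomial over $\mathbb{F}$ of degree at most $E$. By interpolation, its values at any $E+1$ or fewer distinct points are independent and uniform.

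In the upload phase, User $k$ draws $N$ noise polynomials $Z_{k,1},\dots,Z_{k,N}$, sets $P_{k,j}(x)=W_k(x)+Z_{k,j}(x)$, and sends Server $n$ the differences
\begin{align}
D_{k,n}^j=P_{k,j}(\alpha_n)-P_{k,j}(\alpha_j),\qquad j\neq n. \label{store}
\end{align}
User 1 draws one more noise polynomial $S$ and also sends $S(\alpha_n)$ to Server $n$. All these noise polynomials are drawn independently of each other and of $W$.

In the computation phase, the collector draws $Z'=(\mathbf{g}_1,\dots,\mathbf{g}_{N-1})$ uniformly from $(GF_q^K)^{N-1}$ and defines $\mathbf{g}_N$ by $\mathbf{g}_1+\dots+\mathbf{g}_N=\mathbf{f}$. Write $g_{j,k}$ for the $k$-th entry of $\mathbf{g}_j$. The query to Server $n$ and its answer are
\begin{align}
Q_n^{\mathbf{f}}=(\mathbf{g}_j)_{j\neq n},\qquad
A_n^{\mathbf{f}}=S(\alpha_n)+\sum_{k=1}^K\sum_{j\neq n}g_{j,k}D_{k,n}^j. \label{answer}
\end{align}

The difference in (\ref{store}) is zero for $j=n$, so the inner sum in (\ref{answer}) may be extended to all $j$. Since $\sum_j g_{j,k}=f_k$, this gives
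\begin{align}
A_n^{\mathbf{f}}=W^{\mathbf{f}}(\alpha_n)+\tilde S(\alpha_n),\qquad
\tilde S(x)=S(x)+\sum_{k=1}^K\sum_{j=1}^N g_{j,k}\bigl(Z_{k,j}(x)-P_{k,j}(\alpha_j)\bigr). \label{key}
\end{align}
The double sum has degree at most $E$, and $S$ is independent of $(W,Z',(Z_{k,j})_{k,j})$. Therefore $\tilde S$ is a noise polynomial independent of $(W,Z')$. We now check the requirements, for an arbitrary $\mathbf{f}\in GF_q^K$.

\emph{Decodability.} By (\ref{key}), the answers are $N$ values of the polynomial $W^{\mathbf{f}}(x)+\tilde S(x)$, whose degree is less than $N$. The collector interpolates it and reads $W^{\mathbf{f}}$ from the coefficients of $x^{E+1},\dots,x^{N-1}$. Thus $P_e=0$.

\emph{Privacy of the users against $E$ servers.} Let $|\mathcal{E}|\leq E$ and condition on any value of $W$. By (\ref{store}), $D_{\mathcal{E}}$ is a fixed function of $S$ and of the values $P_{k,j}(\alpha_i)$ with $i\in\mathcal{E}\cup\{j\}$. This involves at most $E+1$ values of each $P_{k,j}$, so all these values are independent, uniform and independent of $S$. The distribution of $D_{\mathcal{E}}$ therefore does not depend on the value of $W$, which is (\ref{P1}).

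\emph{Privacy of the data collector.} Any $N-1$ of the vectors $\mathbf{g}_j$ are independent and uniform. So for every $\mathbf{f}$, the query $Q_n^{\mathbf{f}}$ is uniform and independent of $(W,D_n)$. The answer is a fixed function of $(Q_n^{\mathbf{f}},D_n)$, and (\ref{P3}) follows.

\emph{Privacy of the users against the data collector.} By (\ref{answer}) and (\ref{key}), the queries and answers are functions of $(W^{\mathbf{f}},\tilde S,Z')$. The pair $(\tilde S,Z')$ is independent of $W$, and (\ref{P2}) follows.

Each answer is uniform on $\mathbb{F}$, so $h_n=m$ and
\begin{align}
R=\frac{(N-E-1)m}{Nm}=\frac{N-E-1}{N}.
\end{align}
Letting $m\to\infty$ proves the lower bound in (\ref{sandwich}). Lengths $L$ not divisible by $N-E-1$ give the same limiting rate after padding with zeros, since the four checks hold for any distribution of $W$.

\section{Proof of Theorem \ref{main}: Converse when $E\geq N-1$}\label{Con2}
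A scheme that satisfies (\ref{P1}) for some $E\geq N-1$ also satisfies it for $E=N-1$. Inequality (\ref{finite}) was derived for that value as well, and it gives $0\leq C\leq 1/(NK)$. This completes the proof of (\ref{sandwich}), and Theorem \ref{main} follows by letting $K\to\infty$.

\section{Conclusion}
We have reproved the asymptotic capacity theorem of \cite{CLK} from one entropy bound and one polynomial identity. The two halves explain the numerator $N-E-1$ in the same way: hiding the data costs the answers of $E$ servers, and hiding the coefficients costs the answer of one more.

The shorter proof gives up two things, neither of which enters the theorem. For $E<N-1$, the gap in (\ref{sandwich}) is $1/(NK)$, whereas the recursive converse of \cite{JSJ} leaves a gap exponentially small in $K$. Also, apart from the mask $S$, the users upload $(N-1)/(N-E-1)$ times as much as in the CSA scheme. We do not determine the exact capacity for finite $K$.

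\begin{thebibliography}{99}

\bibitem{CLK}
J.~Cheng, N.~Liu, and W.~Kang, ``On the asymptotic capacity of information theoretical privacy-preserving epidemiological data collection,'' arXiv:2212.05914, 2022.

\bibitem{JSJ}
Z.~Jia, H.~Sun, and S.~A. Jafar, ``Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~9, pp.~5783--5798, 2019; arXiv:1808.07457.

\bibitem{SJ}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4075--4088, 2017.

\bibitem{MKH}
O.~Makkonen, D.~A. Karpuk, and C.~Hollanti, ``Secret sharing for secure and private information retrieval: A construction using algebraic geometry codes,'' arXiv:2408.00542, 2024.

\bibitem{CGKS}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, pp.~965--981, 1998.

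\bibitem{BEP}
S.~R. Blackburn, T.~Etzion, and M.~B. Paterson, ``PIR schemes with small download complexity and low storage requirements,'' arXiv:1609.07027, version of December 2018.

\bibitem{JJ}
Z.~Jia and S.~A. Jafar, ``On the asymptotic capacity of $X$-secure $T$-private information retrieval with graph based replicated storage,'' arXiv:1904.05906, 2019.

\bibitem{BM}
G.~R. Blakley and C.~Meadows, ``Security of ramp schemes,'' in \emph{Proc. CRYPTO}, 1984.

\bibitem{ISN}
M.~Ito, A.~Saito, and T.~Nishizeki, ``Secret sharing scheme realizing general access structure,'' in \emph{Proc. IEEE GLOBECOM}, 1987.

\bibitem{CDI}
R.~Cramer, I.~Damg{\aa}rd, and Y.~Ishai, ``Share conversion, pseudorandom secret-sharing and applications to secure computation,'' in \emph{Proc. Theory of Cryptography Conference}, 2005.

\bibitem{FIKW}
I.~Fosli, Y.~Ishai, V.~I. Kolobov, and M.~Wootters, ``On the download rate of homomorphic secret sharing,'' in \emph{Proc. ITCS}, LIPIcs vol.~215, 2022, pp.~71:1--71:22.

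\bibitem{ANVU}
A.~Aytekin, M.~Nomeir, S.~Vithana, and S.~Ulukus, ``Quantum symmetric private information retrieval with secure storage and eavesdroppers,'' arXiv:2308.10883, 2023.

\end{thebibliography}

\end{document}
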